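# Half the Story: How Many Effects Can an Exploratory Trial Certify?

Claude

*Autonomous unpublished manuscript*

## Abstract

Exploratory causal inference looks for the unknown effects of a randomized treatment among the neurons of a sparse autoencoder. It must decide whether a responsive neuron is a new effect or leakage from a known one. We ask how many distinct effects a trial can certify when hidden causes are left unrestricted, granting every effect an error-free neuron and a single direction of change. Of $r$ equal, independent effects on concepts with base rate $1/2$, infinite data certify exactly $\lceil r/2\rceil$. Finite data obey a stricter *budget law*: once the average effects of many selected neurons add up to more than the total variation distance between the arms, those neurons explain the trial up to an exponentially small error. For weak effects, the optimal certified count is therefore $(1+o(1))\sqrt{2r/\pi}$ until the sample size is exponential in $\sqrt r$. Strong effects make it smaller. We give a simple procedure, valid in finite samples under arbitrary leakage, that attains this count.

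## 1 Introduction

Mencattini, Cadei and Locatello (2025) propose to discover what a treatment affects by encoding the recordings of a trial with a foundation model and a sparse autoencoder (SAE). Each affected concept leaks into many neurons, so testing neurons separately reports the same effect many times. Their Neural Effect Search (NES) stratifies on the neurons already selected and adds another whenever a difference between the arms remains. Its aim is one neuron per effect.

Their causal graph also contains a hidden variable $W$ that influences both the effects and the recording. Stratifying on an effect then opens a path from the treatment to the recording. Their consistency theorem handles this by assuming that the resulting bias is small and disappears once all effects are selected. We ask what the trial establishes without that assumption: **how many effects must the treatment have?**

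> **Motivating Example: hats and eyeglasses.** In their CelebA benchmark at effect size $0.6$, two independent attributes each rise in prevalence from $0.2$ to $0.8$.
>
> | | neither | hat only | glasses only | both |
> |---|---|---|---|---|
> | control | 0.64 | 0.16 | 0.16 | 0.04 |
> | treated | 0.04 | 0.16 | 0.16 | 0.64 |
>
> Given perfect neurons and enough data, NES reports two effects. The same table arises from one. Suppose the treatment gives a hat to 60% of the units, all from the first column, and their kind of hat also triggers the second neuron.

Such mimicry has limits, because a unit whose effects do not change must keep its recording. We determine these limits when there are many effects. Our contributions are:

- An **exact population law**. For independent effects of proportional shape, an exponentially large linear program reduces to two inequalities. With base rate $1/2$, the larger half of the effects always explains the trial.
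- A **budget law** that determines, up to a small explicit error, how much a set of neurons leaves unexplained. It implies that no valid method certifies more than $O(\sqrt r+\log n)$ of $r$ independent effects on common concepts, whatever their sizes.
- A **valid counting procedure with matching bounds**, including the optimal leading constant for equal effects.

## 2 Counting Effects in Randomized Controlled Trials

**Notation.** A *trial* is a pair $(P_0,P_1)$ of laws of a recording $X$ under control ($T=0$) and treatment ($T=1$). Recordings lie in a finite set, and we observe $n$ independent units per arm. A fixed dictionary maps $X$ to neurons $Z\in\{0,1\}^m$, for example the indicators that SAE codes are active. Write

$$p_j=P_0(Z_j=1),\quad q_j=P_1(Z_j=1),\quad \tau_j=q_j-p_j,\quad \Sigma_S=\sum_{j\in S}|\tau_j|,\quad D=\mathrm{TV}(P_0,P_1).$$

When analyzing a given trial, we flip neurons so that $\tau_j\ge0$.

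**Causal explanations.** We use the graph of Mencattini et al., with edges $T\to Y\to X$, $W\to Y$ and $W\to X$.

**Definition 2.1 (Exhaustive set).** A set $S\subseteq[m]$ is *exhaustive* if the trial is generated by some model

$$W\perp T,\qquad Y=y(T,W)\in\{0,1\}^S,\qquad X=f(Y,W),$$

in which $Z_S=Y$ and each effect is one-directional: either $y_k(1,W)\ge y_k(0,W)$ almost surely, or the reverse. Let $r^\star$ be the smallest size of an exhaustive set, or $\infty$ if there is none.

The effects are the coordinates of $Y$. Anything that changes only through them belongs to $f$, whether it is leakage or a downstream consequence. Both requirements favor the analyst. Allowing noisy principal neurons or two-directional effects would add explanations, so our impossibility results would persist.

**Definition 2.2 (Valid count).** An integer statistic $\hat r$ is a *valid count* at level $\alpha$ if $\Pr(\hat r\le r^\star)\ge1-\alpha$ on every trial.

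Equivalently, "there are at least $\hat r$ effects" is a valid confidence statement in every model above.

**The unexplained fraction.** Consider couplings $(X^0,X^1)$ of $P_0$ and $P_1$ whose neurons satisfy $Z_S^0\le Z_S^1$ coordinatewise. Define

$$\Delta(S)=\min\Pr\big(Z^0_S=Z^1_S,\ X^0\ne X^1\big),$$

with $\Delta(S)=1$ if no such coupling exists. A set is exhaustive exactly when $\Delta(S)=0$. Moreover, every valid count satisfies (Lemma A.1)

$$\Pr(\hat r>|S|)\le\alpha+n\,\Delta(S).\tag{1}$$

**Reference trials.** In an *independent trial*, $Y_1,\dots,Y_r$ are independent in each arm, $0<p_k<q_k<1$, the law of $X$ given $Y$ is the same in both arms, and $Z_k=Y_k$ for $k\le r$. The other neurons may leak arbitrarily. Such a trial is *clean* if $\tau_j=0$ for $j>r$. It is *homogeneous* if all effects share the same $(p,q)$, and we then write $\tau=q-p$. An effect has *base rate $1/2$* if $p_k+q_k=1$.

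## 3 Effects That Hide Other Effects

**What stratification leaves.** When the arms have the same support, define the residual likelihood ratio

$$L(x)=\frac{P_1(x\mid Z_S)}{P_0(x\mid Z_S)},$$

conditioning on the stratum that contains $x$. Call $S$ *separable* if the $P_0$-law of $L$ is the same in every stratum. In an independent trial, every $S\subseteq[r]$ is separable.

NES looks for departures from $L\equiv1$. An exhaustive set can in fact leave a wide range of values of $L$. Put

$$a_k=\log\frac{q_k}{p_k},\qquad b_k=\log\frac{1-p_k}{1-q_k}.$$

**Theorem 3.1 (Two inequalities).** *Suppose the arms have the same support, and the neurons in $S\neq\varnothing$ are independent in each arm with $0<p_k<q_k<1$.*

*(i) For $\lambda>0$ let $A_\lambda=\sum_{k\in S}\min\{a_k,b_k/\lambda\}$. If $-A_\lambda\le\log L\le\lambda A_\lambda$ everywhere, then $S$ is exhaustive.*

*(ii) If $S$ is separable and exhaustive, then everywhere*

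$$-\sum_{k\in S}a_k\le\log L\le\sum_{k\in S}b_k.\tag{2}$$

*In particular, if $S$ is separable and $b_k/a_k$ is constant on $S$, then (2) is necessary and sufficient.*

*Proof sketch.* Control units with $Z_S=\mathbf 1$ and treated units with $Z_S=\mathbf 0$ cannot have changed, which gives (ii). For (i), we construct an upward flow on $\{0,1\}^S$ that sends enough mass out of every stratum. The required property survives products when the two orders of moving the factors are suitably mixed. See Appendix A.2. ∎

**Corollary 3.1 (Half the effects suffice).** *Consider an independent trial.*

*(i) If all base rates are $1/2$, then $S\subseteq[r]$ is exhaustive if and only if $\sum_{k\in S}a_k\ge\sum_{k\in[r]\setminus S}a_k$.*

*(ii) If all $p_k,q_k\in[\kappa,1-\kappa]$, then $r^\star\le\lceil(1-\kappa)r\rceil$.*

*(iii) If the trial is clean and homogeneous, then*

$$r^\star=\Big\lceil r\,\frac{\max\{a,b\}}{a+b}\Big\rceil,$$

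*which is $\lceil r/2\rceil$ at base rate $1/2$.*

By (i), any one effect can be omitted unless its $a_k$ exceeds those of all the others combined. The smaller explanation also need not be badly entangled. Mencattini et al. measure leakage by $v_k=\mathbb E[Z\mid do(Y_k=1)]-\mathbb E[Z\mid do(Y_k=0)]$.

**Proposition 3.1 (Small leakage suffices).** *If $S$ is exhaustive, the laws of $Z$ are generated by a model with effect set $S$ in which $(v_k)_k=1$, $(v_k)_j=0$ for the other $j\in S$, and $|(v_k)_j|\le\tau_k$ for $j\notin S$.*

**Challenge: the evidence lies in rare strata.** Condition (2) comes from the two extreme strata, which a realistic trial with many effects may never sample. In the populated strata, a different constraint takes over. At least a fraction $D$ of the units must change their recording, and at most a fraction $\Sigma_S$ can change an effect. So an exhaustive set satisfies $\Sigma_S\ge D$. This union bound turns out to be nearly sufficient.

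> **Budget Law.** A separable set of many small, independent effects leaves unexplained a fraction close to $(D-\Sigma_S)_+$. Beyond the threshold $\Sigma_S=D$, the evidence for any further effect is exponentially rare.

The formal statement allows dependence within groups of effects.

**Theorem 3.2 (Budget law).** *Suppose $\Sigma_S>0$ and $S$ splits into blocks $B$ that are independent in each arm. Suppose that in every block the treated law stochastically dominates the control law, and every configuration has probability at least $\kappa$ in both arms. Let $V=\kappa^{-1}\sum_B\Sigma_B^2$. Let $\delta\le1$ bound the total variation distance between the arms within every stratum of $Z_S$. Then*

$$(D-\Sigma_S)_+\ \le\ \Delta(S)\ \le\ (\delta-\Sigma_S)_++\min\{2,\sqrt{2\pi V}\}\,\exp\Big(-\frac{(\Sigma_S-\delta)_+^2}{2V}\Big).$$

*One may always take $\delta=1$. If $S$ is separable, one may take $\delta=D$.*

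*Proof sketch.* Interpolate between the arms by switching effects on one at a time. The rates of entering and leaving a stratum both concentrate at $\Sigma_S$. Assign each departure, whenever possible, to a unit that has not yet moved. Then about a fraction $\min\{1,\Sigma_S\}$ of each stratum's shared mass moves, and the moving units can carry the remaining differences. See Appendix A.3. ∎

**Corollary 3.2 (Ceilings for every method).** *Let $\hat r$ be a valid count.*

*(i) Suppose that, given each value of some hidden variable independent of $T$, the set $S$ meets the hypotheses of Theorem 3.2 with $\Sigma_S\ge1+t$ and $V\le V_0$, where $t>0$. Whatever else the treatment does,*

$$\Pr(\hat r>|S|)\le\alpha+2n\,e^{-t^2/(2V_0)}.$$

*(ii) On an independent trial with all $p_k,q_k\in[\kappa,1-\kappa]$, we have $\Pr(\hat r>s)\le2\alpha$ for every integer*

$$s\ge\max\big\{2\sqrt{r/\kappa},\ 8\kappa^{-1}\log(2n/\alpha)\big\}.$$

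## 4 Budgeted Effect Count

The budget law suggests estimating $D$ with a classifier and asking how many neurons are needed to account for it. Take $n$ even and set $\varepsilon=\sqrt{2\log(4m/\alpha)/n}$.

> **Algorithm 1: Budgeted Effect Count (BEC)**
>
> 1. Split each arm in half.
> 2. On the first halves, keep the neurons with $|\hat\tau_j|>\varepsilon$ and orient them by the sign of $\hat\tau_j$. Let $H$ be the event that at least $k$ of them are active, with $k\ge1$ chosen to maximize $\hat P_1(H)-\hat P_0(H)$.
> 3. On the second halves, compute $\hat D=\hat P_1(H)-\hat P_0(H)$ and new estimates $|\hat\tau|_{(1)}\ge\dots\ge|\hat\tau|_{(m)}$.
> 4. Return the least $s\ge0$ with $\sum_{i\le s}(|\hat\tau|_{(i)}+\varepsilon)\ge\hat D-\varepsilon$, or $m$ if there is none.

**Theorem 4.1 (Optimal certified count).** *BEC is a valid count, and remains so with any classifier in Step 2. On a clean homogeneous trial with $p,q\in[\kappa,1-\kappa]$, put*

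$$s_0=D/\tau,\qquad \Lambda=2\kappa^{-1}\log(2n/\alpha).$$

*Each of the following holds with probability at least $1-2\alpha$.*

*(i) If $\tau>2\varepsilon$, BEC returns at least $(D-4\varepsilon)/(\tau+2\varepsilon)$.*

*(ii) Any given valid count is at most $\min\{r,\lceil s_0+\sqrt{\Lambda s_0}+\Lambda\rceil\}$.*

*(iii) If $n\ge\tau^{-4}\log^2(2m+1)$, a second valid count, defined in Appendix A.4, is at least $\lfloor c_0\min\{r,\log n\}\rfloor$. Here $c_0>0$ depends only on $\kappa$ and $\alpha$.*

*Proof sketch.* Validity and (i) combine $D\le\Sigma_S$ with Hoeffding's inequality. Part (ii) combines (1) with Theorem 3.2. For (iii), a set of at most $c_0\log n$ effects has a populated extreme stratum, where it can be refuted. See Appendix A.4. ∎

**Discussion.** Fix $\kappa$ and $\alpha<1/4$, and note that $1\le s_0\le r$. If $n\gg\tau^{-2}\log(2m)$ and $\log n=o(s_0)$, parts (i) and (ii) match at $(1+o(1))s_0$. As $r\to\infty$,

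$$s_0\sim\sqrt{\frac{r}{2\pi p(1-p)}}\quad\text{if }r\tau^2\to0,\qquad\qquad s_0\sim\frac1\tau\quad\text{if }r\tau^2\to\infty.\tag{3}$$

In this range all $r$ neurons are detectably responsive, yet more data do not improve the count to first order. A strong treatment certifies fewer effects than a weak one.

For $n\ge C\tau^{-4}\log^2(2m+1)$, with $C$ a large constant, run both procedures at level $\alpha/2$ and take the larger output. The theorem then shows that the optimal count has order

$$\min\{r,\ s_0+\log n\}.$$

Certifying a fixed fraction of the effects thus requires $e^{\Omega(r)}$ units.

## 5 Related Works

**Testing mechanisms and instruments.** A set $S$ is exhaustive exactly when $T$ is a valid monotone instrument for $Z_S$ with outcome $X$. For one binary variable, the sharp conditions are due to Balke and Pearl (1997) and Kitagawa (2015). They give the case $|S|=1$ of Theorem 3.1.

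The closest work is Kwon and Roth (2024). They characterize full mediation by any finite-valued mediator through a linear program, allow coordinatewise monotonicity, and solve the totally ordered case in closed form. They also bound the fraction of units affected without a change in the mediator. Our $\Delta(S)$ is an aggregate of that quantity. The necessary conditions in Theorems 3.1 and 3.2 follow from their inequalities, and the last step of Lemma A.2 is a version of their sharpness argument.

For $s$ binary mediators, their program has $3^s$ unknowns. Our additions are the converse bounds, which solve it exactly or asymptotically in the settings above, and the resulting limits on all procedures. We know of no earlier versions of these results. In one of their applications, each of two mechanisms is rejected alone while the pair is not. Theorem 3.2 shows that, with many mechanisms, such a loss of power can be unavoidable.

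**Discovery from unstructured outcomes.** Carlson (2025) tests marginal effects on binary SAE indicators. Those effects are identified, and our results do not limit their discovery. Ludwig et al. (2017) test for any effect by predicting treatment from outcomes, an idea that BEC borrows. Modarressi et al. (2025) use such predictions to score how completely learned themes describe a group difference. The budget law concerns whether the described changes could *cause* the rest.

**Monotone couplings.** Stochastic domination is equivalent to the existence of a monotone coupling (Strassen, 1965) and of an upward flow (Gabrielli and Minelli, 2019). Our constructions additionally control the mass left in place at each vertex.

## 6 Worked Examples

These values are calculated from the results above. We ran no simulations.

**The CelebA benchmark.** In the main design of Mencattini et al., the hat has base rate $1/2$ and effect $\tau$. Eyeglasses follow the same law among smiling units, who make up half the population, and move from $0.2$ to $0.2+\tau$ among the others.

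Take $S=\{\text{hat}\}$ with a perfect neuron. Lemma A.2 bounds $\Delta(S)$ by the excess of $P_0$ over $P_1$ on hatted images plus the excess of $P_1$ over $P_0$ on the rest. Only non-smiling units contribute, giving $\tau(\tau-0.6)_+/4$ and $\tau(0.6-\tau)_+/4$ respectively. Every trial on their grid $\tau\le0.8$ is therefore within total variation $0.04$ of a model with at most one effect.

**A thousand effects.** Take a clean trial with $r=1000$, $p=0.45$ and $q=0.55$. Then $r^\star=500$ and $s_0\le10$. With a million units per arm and $\alpha=0.05$, any valid count is at most $116$ with probability at least $0.9$.

**Rare concepts.** If instead $p=0.01$ and $q=0.02$, then $r^\star=986$. These effects can move too few units to hide many others. This gives a statistical reason, beyond interpretability, to value rarely active concepts.

## 7 Conclusion

With unrestricted hidden causes, a trial with perfectly disentangled neurons can have the same law as one with half as many effects and small leakage. At subexponential sample sizes the gap is much larger. For the trials studied here, the usable evidence reduces to one comparison: the sum of the selected effects against the distance between the arms. Counts above the resulting ceilings need further assumptions, further experiments, or an expert's reading of the recordings.

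**Limitations.** The exact criterion (2) is proved only for separable sets of independent effects with a common ratio $b_k/a_k$. The matching bounds of Theorem 4.1 concern clean homogeneous trials, and the ceilings weaken for rare concepts. BEC certifies a number and does not name the effects. Its validity needs a fixed dictionary, exact principal neurons and one-directional effects. We do not study restrictions on how $W$ and $Y$ interact, which can permit larger counts.

## References

- Balke, A. and Pearl, J. (1997). Bounds on treatment effects from studies with imperfect compliance. *JASA* 92.
- Carlson, J. (2025). Interpretable discovery from unstructured data: a high-dimensional approach. arXiv:2511.01680.
- Gabrielli, D. and Minelli, I. G. (2019). Stochastic monotonicity from an Eulerian viewpoint. *Braz. J. Probab. Stat.* 33.
- Kitagawa, T. (2015). A test for instrument validity. *Econometrica* 83.
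- Kwon, S. and Roth, J. (2024, revised 2026). Testing mechanisms. arXiv:2404.11739.
- Ludwig, J., Mullainathan, S. and Spiess, J. (2017). Machine-learning tests for effects on multiple outcomes. Preprint.
- Maurer, A. (2003). A bound on the deviation probability for sums of non-negative random variables. *J. Inequal. Pure Appl. Math.* 4.
- Mencattini, T., Cadei, R. and Locatello, F. (2025). Exploratory causal inference in SAEnce. arXiv:2510.14073.
- Modarressi, I., Spiess, J. and Venugopal, A. (2025). Causal inference on outcomes learned from text. Preprint.
- Strassen, V. (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.* 36.

# Appendix

## A Proofs

### A.1 Couplings and flows

**Lemma A.1.** *A set $S$ is exhaustive if and only if $\Delta(S)=0$. Moreover, $\Delta(S)\ge(D-\Sigma_S)_+$, and (1) holds.*

*Proof.* Given a model, set $X^t=f(y(t,W),W)$, so that $Z_S^t=y(t,W)$. A one-directional effect with $\tau_k\ge0$ is nondecreasing, and $Z_S^0=Z_S^1$ forces $X^0=X^1$. Hence $\Delta(S)=0$.

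Conversely, given a coupling of cost zero, take $W=(X^0,X^1)$ and $y(t,W)=Z_S^t$. Let $f(y,W)$ be $X^1$ if $y=Z_S^1$ and $X^0$ otherwise. This model generates the trial.

Every admissible coupling satisfies

$$D\le\Pr(X^0\ne X^1)\le\Sigma_S+\Pr(Z_S^0=Z_S^1,\ X^0\ne X^1),$$

which gives the lower bound.

Finally, in an optimal coupling, reset $X^1:=X^0$ whenever $Z_S^0=Z_S^1$. The new treated law $P_1'$ is within total variation $\Delta(S)$ of $P_1$, and $S$ is exhaustive for $(P_0,P_1')$. On that trial, $\Pr(\hat r>|S|)\le\alpha$. The two laws of the sample differ by at most $n\Delta(S)$, which gives (1). If no admissible coupling exists, both inequalities are trivial. ∎

*Proof of Proposition 3.1.* Use the same $W$ and $y$. Let $K$ be the first index in $S$ at which $Z^0$ and $Z^1$ differ. Define the neurons at $(y,W)$ by $Z_S=y$ and $Z_j=Z_j^{y_K}$ for $j\notin S$, with $Z_j=Z_j^0$ when there is no such index. At $y=Z_S^t$ this returns $Z^t$. Intervening on $Y_k$ changes a neuron outside $S$ only if $K=k$, and $\Pr(K=k)\le\tau_k$. ∎

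From now on, $\mu$ and $\nu$ are the laws of $Z_S$ under $P_0$ and $P_1$. For a stratum $g\in\{0,1\}^S$, let

$$d(g)=\sum_{x:\,Z_S(x)=g}\big(P_0(x)-P_1(x)\big)_+.$$

A *flow* assigns masses $F(g,g')\ge0$ to pairs $g<g'$ in the coordinatewise order. Its outflow $O(g)=\sum_{g'}F(g,g')$ and inflow $I(g)=\sum_{g'}F(g',g)$ must satisfy $O-I=\mu-\nu$.

**Lemma A.2.** *Every flow gives $\Delta(S)\le\sum_g(d(g)-O(g))_+$.*

*Proof.* Suppose $e=O(g)-\mu(g)>0$. Since also $e=I(g)-\nu(g)$, we have $e\le\min\{O(g),I(g)\}$. For all $g'<g<g''$, add

$$e\,\frac{F(g',g)\,F(g,g'')}{I(g)\,O(g)}$$

to $F(g',g'')$. Then scale the masses entering $g$ by $1-e/I(g)$ and those leaving $g$ by $1-e/O(g)$. This lowers both totals at $g$ by $e$ and changes no other vertex's totals.

After treating each vertex once, the outflow is $\min\{O,\mu\}$, where $O$ denotes the original outflow. Adding diagonal masses $(\mu-O)_+$ gives a monotone coupling $\Pi$ of $\mu$ and $\nu$.

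The measure $\min\{P_0,P_1\}$ has mass $\mu(g)-d(g)$ in stratum $g$. Choose a measure $\rho\le\min\{P_0,P_1\}$ with mass $\min\{\Pi(g,g),\mu(g)-d(g)\}$ there, and couple this part with $X^0=X^1$. Couple $P_0-\rho$ and $P_1-\rho$ by drawing a pair of strata from the rest of $\Pi$, then drawing the recordings independently within them. The cost is at most

$$\sum_g\big(\Pi(g,g)-\mu(g)+d(g)\big)_+=\sum_g\big(d(g)-O(g)\big)_+,$$

where the equality uses $d\le\mu$. ∎

### A.2 Two inequalities (Theorem 3.1)

Fix $\lambda>0$. For $A>0$ put

$$u=e^{-A},\quad w=e^{-\lambda A},\quad c=\frac{1-w}{1-uw}\in(0,1),\quad h=c(1-u),$$

$$\phi_A(\ell)=\max\{0,\ 1-\ell,\ c(1-u\ell)\}.$$

The function $\phi_A$ equals $1-\ell$ on $[0,w]$, equals $c(1-u\ell)$ on $[w,1/u]$, and vanishes beyond $1/u$.

Call a pair of positive laws $(\mu,\nu)$ *$A$-absorbing* if some flow has $O\ge\mu\,\phi_A(\nu/\mu)$. Every flow satisfies $O\ge0$ and $O\ge\mu-\nu$. So only $O\ge c(\mu-u\nu)$ needs checking.

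**Step 1: a single effect is $A$-absorbing for $A=\min\{a_k,b_k/\lambda\}$.** The flow has $O(0)=\tau_k$ and $O(1)=0$. At state $1$ we have $\nu/\mu\ge1/u$, so the requirement is zero. At state $0$ we have $\nu/\mu\le w$, so the requirement is $\mu-\nu=\tau_k$.

**Step 2: $cu$ is decreasing in $A$, and $h$ is subadditive in $A$.** Direct calculation gives

$$cu=\frac{e^{\lambda A}-1}{e^{(1+\lambda)A}-1},\qquad \frac1h=\frac12\Big(\coth\frac A2+\coth\frac{\lambda A}2\Big).$$

The logarithmic derivative of $cu$ is $[\psi(\lambda A)-\psi((1+\lambda)A)]/A$, where $\psi(x)=x/(1-e^{-x})$ is increasing. Hence it is negative. Since $x\coth x$ is increasing, $h/A$ is decreasing, which implies subadditivity.

**Step 3: if $(\mu_i,\nu_i)$ is $A_i$-absorbing for $i=1,2$, the product is $(A_1+A_2)$-absorbing.** Subscripted quantities refer to $A_i$ and unsubscripted ones to $A_1+A_2$. Thus $u=u_1u_2$ and $w=w_1w_2$.

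Moving the first factor and then the second gives a flow with outflow $O_1\mu_2+\nu_1O_2$. The reverse order gives $O_1\nu_2+\mu_1O_2$. Mix them with weights $\gamma$ and $\bar\gamma=1-\gamma$, divide by $\mu_1\mu_2$, and write $\ell_i=\nu_i/\mu_i$. It suffices to find $\gamma\in[0,1]$ such that

$$G(\ell_1,\ell_2)=\phi_{A_1}(\ell_1)(\gamma+\bar\gamma\ell_2)+\phi_{A_2}(\ell_2)(\gamma\ell_1+\bar\gamma)-c(1-u\ell_1\ell_2)$$

is nonnegative on $[0,\infty)^2$.

In each variable $\ell_i$, the function $G$ is piecewise affine with breakpoints $w_i$ and $1/u_i$, and is nondecreasing beyond $1/u_i$. If either variable is zero, then $G\ge1-c>0$, because $\phi_{A_i}(\ell)+\ell\ge1$. It therefore suffices to check the four points with $\ell_i\in\{w_i,1/u_i\}$. There,

$$G(w_1,w_2)=G(1/u_1,1/u_2)=0,$$

$$G_1:=G(w_1,1/u_2)=(1-u_1w_1)\big[c_1(\gamma+\bar\gamma/u_2)-c\big],$$

$$G_2:=G(1/u_1,w_2)=(1-u_2w_2)\big[c_2(\gamma/u_1+\bar\gamma)-c\big].$$

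Let $\ell_1,\ell_2$ be independent random variables of mean one on these breakpoints. All four points have positive probability, and $\mathbb E\phi_{A_i}(\ell_i)=h_i$. By Step 2,

$$\mathbb EG=h_1+h_2-h\ge0.$$

So for every $\gamma$, at least one of $G_1,G_2$ is nonnegative. Step 2 also gives $c_iu_i\ge cu$, so $G_1\ge0$ at $\gamma=0$ and $G_2\ge0$ at $\gamma=1$. The sets $\{\gamma:G_1\ge0\}$ and $\{\gamma:G_2\ge0\}$ are closed, nonempty and cover $[0,1]$. They must intersect, and any $\gamma$ in the intersection works.

**Step 4: sufficiency.** By Steps 1 and 3, $(\mu,\nu)$ is $A$-absorbing for $A=A_\lambda$. In each stratum, $L$ has $P_0$-mean one and lies in $[u,1/w]$. The mean-one law on these two endpoints gives weight $c$ to $u$. By convexity, with $\mu,\nu$ evaluated at $g$,

$$d(g)=\mathbb E_0\big[(\mu-\nu L)_+\mid Z_S=g\big]\le c(\mu-u\nu)_++(1-c)(\mu-\nu/w)_+=\mu\,\phi_A(\nu/\mu)\le O(g).$$

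Lemmas A.2 and A.1 show that $S$ is exhaustive.

**Step 5: necessity.** In a coupling of cost zero, $Z_S^0=\mathbf 1$ forces $X^1=X^0$. So $P_0\le P_1$ on that stratum, which means $\log L\ge-\sum_S a_k$ there. Likewise $Z_S^1=\mathbf 0$ forces $X^0=X^1$, so $\log L\le\sum_S b_k$ on stratum $\mathbf 0$. Separability extends both bounds to all strata. ∎

*Proof of Corollary 3.1.* For $S\subseteq[r]$,

$$\log L=\sum_{k\in[r]\setminus S}\big(a_kY_k-b_k(1-Y_k)\big),$$

and both extremes are attained. The empty set is not exhaustive because $P_0\ne P_1$. At base rate $1/2$ we have $a_k=b_k$, so (2) gives (i).

For (ii), put $\omega_k=a_k+b_k=\int_{p_k}^{q_k}\frac{dt}{t(1-t)}$. Since $a_k=\int_{p_k}^{q_k} dt/t$ and $b_k=\int_{p_k}^{q_k} dt/(1-t)$, both lie in $[\kappa\omega_k,(1-\kappa)\omega_k]$. Let $S$ index the $s=\lceil(1-\kappa)r\rceil$ largest $\omega_k$, and let $\omega$ be the smallest of these. Then

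$$|\log L|\le(1-\kappa)(r-s)\,\omega\le\kappa s\,\omega\le\sum_{k\in S}\min\{a_k,b_k\}.$$

Apply Theorem 3.1(i) with $\lambda=1$.

For (iii), a one-directional effect with $\tau_j=0$ never changes and can be dropped. So it suffices to consider $S\subseteq[r]$. For $|S|=s$, condition (2) reads $sa\ge(r-s)b$ and $sb\ge(r-s)a$. ∎

### A.3 Budget law (Theorem 3.2)

The lower bound is in Lemma A.1. Write $\Sigma=\Sigma_S$.

**Step 1: the flow.** Let $\mu_B,\nu_B$ be the two laws of block $B$. By Strassen's theorem, they have a monotone coupling. Break each of its jumps into single-coordinate steps. This gives a flow $F_B$ whose total mass is the expected number of steps, namely $\Sigma_B$.

For $t\in[0,1]$ put $\mu_{B,t}=(1-t)\mu_B+t\nu_B$ and $\mu_t=\prod_B\mu_{B,t}$. For $g<g'$ that agree outside $B$, define

$$F(g,g')=F_B(g_B,g'_B)\int_0^1\prod_{B'\ne B}\mu_{B',t}(g_{B'})\,dt.$$

Then $O=\int_0^1\mu_tR_t^+\,dt$ and $I=\int_0^1\mu_tR_t^-\,dt$, where

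$$R_t^+(g)=\sum_B\frac{O_B(g_B)}{\mu_{B,t}(g_B)},\qquad R_t^-(g)=\sum_B\frac{I_B(g_B)}{\mu_{B,t}(g_B)}.$$

The product rule gives $\partial_t\mu_t=\mu_t(R_t^--R_t^+)$, so $F$ is a flow.

**Step 2: the deficit in one stratum.** Let $\underline\mu=\min\{\mu,\nu\}$. The function $t\mapsto\mu_t(g)$ is a product of positive affine functions, hence log-concave. Therefore $\mu_t\ge\underline\mu$.

Within a stratum, $\min\{P_0,P_1\}$ has mass at least $(1-\delta)\underline\mu$. Hence $d\le\mu-\underline\mu+\delta\underline\mu$. Also, $O-I=\mu-\nu$ implies $O=\mu-\underline\mu+\min\{O,I\}$. Together these give

$$d-O\le\underline\mu\Big(\delta-\min_\pm\int_0^1R_t^\pm\,dt\Big).$$

Put $\theta=\min\{\delta,\Sigma\}$, so that $\delta=(\delta-\Sigma)_++\theta$. Take positive parts, apply Jensen's inequality in $t$, use $\underline\mu\le\mu_t$, and sum over strata. Lemma A.2 yields

$$\Delta(S)\le(\delta-\Sigma)_++\sum_\pm\int_0^1\mathbb E_{\mu_t}(\theta-R_t^\pm)_+\,dt.\tag{4}$$

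**Step 3: concentration.** Under $\mu_t$, each $R=R_t^\pm$ is a sum of independent nonnegative terms. The term for $B$ has mean $\Sigma_B$ and is at most $\Sigma_B/\kappa$. So the second moments sum to at most $V$.

As in Maurer (2003), the inequality $e^{-x}\le1-x+x^2/2$ for $x\geq 0$ gives $\mathbb Ee^{-\eta(R-\Sigma)}\le e^{\eta^2V/2}$ for $\eta\ge0$. Hence $\Pr(R\le\Sigma-x)\le e^{-x^2/(2V)}$. With $x_0=\Sigma-\theta=(\Sigma-\delta)_+$,

$$\mathbb E(\theta-R)_+\le\int_{x_0}^{x_0+\theta}e^{-x^2/(2V)}\,dx\le\min\{1,\sqrt{\pi V/2}\}\,e^{-x_0^2/(2V)}.$$

Substitution in (4) proves the upper bound.

**Step 4: separable sets.** If $S$ is separable, every within-stratum distance equals $\mathbb E_0(1-L)_+=P_0(L<1)-P_1(L<1)$. This is at most $D$. ∎

*Remark.* Step 2 uses only lower bounds on $R_t^\pm$. We may therefore scale down the term of any block. The upper bound stays true when each $\Sigma_B$ is replaced by a smaller positive number in both $\Sigma$ and $V$.

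*Proof of Corollary 3.2.* For (i), apply the theorem with $\delta=1$ given each value of the hidden variable, and mix the resulting couplings. That variable has the same law in both arms, so the mixture couples $P_0$ and $P_1$. Now use (1).

For (ii), assume $s<r$, since $[r]$ is exhaustive. Let $S$ index the $s$ largest effects, and let $\sigma$ be the smallest of their sizes. The within-stratum distance is the distance between the two laws of the other effects. Pinsker's inequality and $\mathrm{KL}\le\chi^2$ in each coordinate bound it by

$$\sqrt{\frac{r\sigma^2}{2\kappa(1-\kappa)}}\le\sigma\sqrt{r/\kappa}\le\frac{s\sigma}2.$$

Apply the remark to singleton blocks, replacing each effect size by $\sigma$. Then $\Sigma=s\sigma$ and $V=s\sigma^2/\kappa$, so $\Delta(S)\le2e^{-\kappa s/8}\le\alpha/n$. Again use (1). ∎

### A.4 Optimal certified count (Theorem 4.1)

With $n'$ units per arm, Hoeffding's inequality shows that the empirical arm difference of a fixed event errs by more than $x$ with probability at most $2e^{-n'x^2}$. On either half-sample, any $2m$ fixed events are therefore all estimated within $\varepsilon$ with probability at least $1-\alpha$.

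**Step 1: validity.** Condition on $H$, and apply this bound on the second halves to $H$ and the $m$ neurons. On the resulting event, every exhaustive $S$ satisfies

$$\hat D-\varepsilon\le D\le\Sigma_S\le\sum_{i\le|S|}\big(|\hat\tau|_{(i)}+\varepsilon\big).$$

Hence BEC returns at most $r^\star$.

**Step 2: part (i).** On the first halves, apply the bound to the neurons and the $r$ events $\{\sum_{j\le r}Y_j\ge k\}$. Since $\tau>2\varepsilon$, BEC keeps exactly $[r]$ with the correct orientations.

The likelihood ratio is an increasing function of $\sum_jY_j$, so one of these events attains $D$. Thus $P_1(H)-P_0(H)\ge D-2\varepsilon$. On the event of Step 1, the target $\hat D-\varepsilon$ is at least $D-4\varepsilon$, and every summand is at most $\tau+2\varepsilon$. The bound follows. It also holds for the default output, since $m\ge r\ge s_0$.

**Step 3: part (ii).** Let $s=\lceil s_0+\sqrt{\Lambda s_0}+\Lambda\rceil$, so that $(s-s_0)^2\ge\Lambda s$. If $s\ge r$, use $r^\star\le r$. Otherwise take any $S\subseteq[r]$ of size $s$. Theorem 3.2 with $\delta=D$ and $V=s\tau^2/\kappa$ gives

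$$\Delta(S)\le2\exp\Big(-\frac{\kappa(s-s_0)^2}{2s}\Big)\le\frac\alpha n.$$

Apply (1).

**Step 4: part (iii).** Let $N=\lceil\log n\rceil$. A *pattern* is an event that fixes the values of at most $N$ neurons. There are at most $(2m+1)^N$ patterns. With probability at least $1-\alpha$, all their arm differences are estimated within

$$\varepsilon'=\sqrt{\frac{N\log(2m+1)+\log(2/\alpha)}{n}}.$$

Define the second count as the minimum of $r^\star$ over all trials whose pattern differences are within $\varepsilon'$ of the estimates, capped at $m$. It is valid, because on this event the true trial is among them.

Work on this event. Put $M=\lceil1/\kappa\rceil+1$ and $s=\lfloor c_0\min\{r,\log n\}\rfloor$. We may assume $s\ge1$, which forces $\log n\ge1/c_0$. The hypothesis on $n$ gives $\varepsilon'\le C_\alpha\tau n^{-1/4}\sqrt{\log n}$. For $c_0$ small enough, depending only on $\kappa$ and $\alpha$, we have $\kappa^{(M+1)s}\ge n^{-1/8}$ and

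$$(M+1)s\le\min\{r,N\},\qquad 2(s+1)\varepsilon'<\kappa^{(M+1)s}\,\tau/2.\tag{5}$$

Suppose a trial $(P_0',P_1')$ in the minimization has an exhaustive set $S$ with $|S|\le s$. Its pattern differences are within $2\varepsilon'<\tau$ of the true ones. So in its model, the effects in $S\cap[r]$ are nondecreasing, and each other effect changes with probability at most $2\varepsilon'$.

Choose $S'\subseteq[r]\setminus S$ of size $Ms$, and consider the pattern

$$E=\{Z_{S\cap[r]}=\mathbf 1,\ Z_{S'}=\mathbf 0\}.$$

A unit with $X^0\in E$ keeps its recording unless an effect in $S\setminus[r]$ changes. Hence $P_0'(E)-P_1'(E)\le2s\varepsilon'$, and so

$$P_0(E)-P_1(E)\le2(s+1)\varepsilon'.$$

In the true trial, $P_0(E)\ge\kappa^{(M+1)s}$. Since $a\le\tau/\kappa$ and $b\ge\tau$, we also have $P_1(E)/P_0(E)\le e^{sa-Msb}\le e^{-\tau}\le1-\tau/2$. Therefore

$$P_0(E)-P_1(E)\ge\kappa^{(M+1)s}\,\tau/2,$$

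contradicting (5). The count is thus at least $s$. ∎

**Asymptotics of $s_0$.** Differentiating the binomial tail gives

$$D=\max_{1\le k\le r}\int_p^q r\,\Pr\big(\mathrm{Bin}(r-1,t)=k-1\big)\,dt.$$

Suppose $r\to\infty$ and $r\tau^2\to0$. By the local limit theorem, the integrand is at most $(1+o(1))\sqrt{r/(2\pi p(1-p))}$, uniformly in $k$ and $t\in[p,q]$. It attains this value asymptotically at $k=\lceil rp\rceil$. If instead $r\tau^2\to\infty$, Chebyshev's inequality gives $D\to1$. This proves (3). ∎
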